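\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[numbers]{natbib}

\def\A{{\mathcal{A}}}
\def\PP{{\mathcal{P}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Recursive Functionals with an Infinite Horizon:\\ A Koopmans Theorem in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every nontrivial stationary order on measurable paths over an infinite horizon that is continuous for local convergence in measure is generated, in a suitable scale, by a differential equation $-v'=g(c(t),v)$. The aggregator $g$ is continuous and is nonincreasing in $v$, and the scale is unique up to a $C^1$ diffeomorphism. No differentiability, convexity or additivity is assumed. For orders that have no best or worst path and satisfy a boundedness condition, we determine exactly which aggregators occur; a condition of Osgood type turns out to be necessary. Examples show that $g$ need not be absolutely continuous in $v$ in any scale, and that there may be no equation at all if continuity in the distant future is weakened to lower semicontinuity. For the orders so classified, we obtain optimal arcs for differential inclusions in separable, possibly nonreflexive, Banach spaces under boundedness and weak compactness of the constraints and a Cesari condition on $g$.
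\end{abstract}

\section{Introduction}
The recursive integral functional
\begin{equation}
\label{uz}
\int_0^\infty L(c(t))\exp\left(-\int_0^tf(c(s))ds\right)dt
\end{equation}
of \cite{uz68,eh83} is commonly presented as the continuous time counterpart of the utility of Koopmans \cite{ko60}. The two theories do not, however, have the same standing. In discrete time the recursion is a theorem: a continuous stationary order has a representation satisfying $J(c_0,c_1,\dots)=W(c_0,J(c_1,c_2,\dots))$ for some aggregator $W$. In continuous time the corresponding statement is that the value $v(t)$ of the part of a path $c$ lying after time $t$ satisfies
\begin{equation}
\label{ode}
-v'(t)=g(c(t),v(t)).
\end{equation}
The functional \eqref{uz} is the case $g(a,v)=L(a)-f(a)v$. Equation \eqref{ode} is obtained in \cite{ep87} under differentiability hypotheses on the functional, and it serves as the definition of recursive utility in \cite{de92,ge96,lry22}. Whether it follows from the ordinal axioms is far from evident. An order determines its representation only up to an increasing homeomorphism, which may be singular, and one scale has to make $v$ differentiable along all paths at once.

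The axiomatizations in continuous time that we know of avoid this question by imposing more structure. Separability axioms lead to additive functionals in \cite{ho12,sa13,ha16}, and expected utility axioms on lotteries over paths are used in \cite{ha16} to reach the model of \cite{uz68}. Existence theory likewise starts from a formula. Optimal arcs for \eqref{uz} and its nonautonomous extensions were obtained in \cite{bbs89,ba93} in finite dimensions, and by Sagara \cite{sa17} in nonreflexive Banach spaces. To know how much of Koopmans' theory such results cover, one has to know what the stationary orders in continuous time are.

This paper answers that question for orders that are continuous for local convergence in measure, the analogue of the product topology. Theorem \ref{main} shows that every nontrivial stationary order of this kind is generated by \eqref{ode}, with $g$ continuous and nonincreasing in $v$. The outcomes may lie in any separable metric space. Thus two ordinal axioms put a canonical $C^1$ structure on the indifference classes other than the best and the worst. When there is no best or worst path and a boundedness condition holds, Theorem \ref{class} gives necessary and sufficient conditions on $g$. For these orders we then characterize weak lower semicontinuity and prove an existence theorem for optimal arcs under weak compactness and Cesari conditions like those of \cite{sa17}.

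The smoothness comes from the infinite horizon. Each constant path acts as a clock on the scale of values. Since the remote future is negligible, a periodic path that alternates between two outcomes has an attracting value, and this forces one clock to be a concave function of the other. A corner of this function would allow infinitely many alternations, of finite total length, to erase a strict preference. Hence all clocks are $C^1$ functions of one another. The monotonicity of $g$ is the infinitesimal form of the weak time perspective found in discrete time by Koopmans, Diamond and Williamson \cite{kdw64}; we obtain it by adapting Debreu's construction of least concave utilities \cite{de76}. The compactness argument for arcs is that of \cite{sa17}.

Section 2 collects preliminaries. Section 3 contains the representation theorem, the classification, and two examples that show the limits of the representation. Section 4 treats the variational problem.

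\section{Preliminaries}
\subsection{The Space of Paths}
Let $\Omega=[0,\infty)$. Let $(C,d_C)$ be a separable metric space of \textit{outcomes}, written as the union of nonempty sets $C_1\subset C_2\subset\cdots$. One may take $C_n=C$ for all $n$; a proper exhaustion accommodates unbounded costs such as $-\log a$ on $(0,\infty)$. Denote by $\PP_n$ the set of (equivalence classes of) measurable functions $c:\Omega\to C_n$, with the metric of local convergence in measure
$$
d(c,c')=\int_\Omega e^{-t}\min\{1,d_C(c(t),c'(t))\}dt.
$$
A \textit{path} is an element of $\PP=\bigcup_n\PP_n$. Outcomes are identified with constant paths. The \textit{step paths}, which are constant on each of finitely many intervals covering $\Omega$, are dense in $\PP_n$, and $\PP_n$ is separable. Shifts and concatenations are defined by
$$
(\theta_tc)(s)=c(t+s),\qquad
(c*_ty)(s)=\begin{cases}c(s)&\text{if }s<t,\\ y(s-t)&\text{if }s\ge t.\end{cases}
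$$
We have $d(\theta_tc,\theta_tc')\le e^td(c,c')$ and $d(c*_ty,c'*_ty')\le d(c,c')+d(y,y')$. Approximation by step paths therefore shows that both operations are jointly continuous in $t\in\Omega$ and $c,y\in\PP_n$. Moreover $d(c*_ty,c)\le e^{-t}$, so $t\mapsto c*_ty$ joins $y$ to $c$ and $\PP_n$ is connected.

An \textit{order} is a complete and transitive relation $\precsim$. A function $J$ \textit{represents} it if $c\precsim c'$ is equivalent to $J(c)\le J(c')$. We regard $J$ as a cost.

\begin{thm}[Eilenberg, Debreu; see \cite{de54}]
\label{debreu}
An order on a connected separable topological space whose upper and lower contour sets are closed has a continuous real-valued representation.
\end{thm}

\noindent
The theorem applies to $\PP$ if a set is declared closed when its intersection with every $\PP_n$ is closed in $\PP_n$. This topology is connected and separable.

\subsection{Aggregators}
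Let $O\subset\R$ be an open interval and $\overline O$ its closure in $[-\infty,+\infty]$. A function $g:C\times O\to\R$ is called an \textit{aggregator} if $g(a,\cdot)$ is nonincreasing for every $a$, and if $g$ is continuous and bounded on $C_n\times K$ for every $n$ and every compact $K\subset O$. A \textit{solution} of \eqref{ode} is a locally absolutely continuous function with values in $O$ that satisfies the equation a.e.

\begin{lem}
\label{comp}
Let $g$ be an aggregator, let $c\in\PP$, and let $v,w:[0,T]\to O$ be absolutely continuous with $-v'\le g(c,v)$ and $-w'\ge g(c,w)$ a.e. Then $(v-w)^+$ is nondecreasing. In particular, a solution of \eqref{ode} on $[0,T]$ is determined by its terminal value, and depends on it in a nondecreasing and nonexpansive way.
\end{lem}

\begin{proof}
Almost everywhere on $\{v>w\}$ we have $(v-w)'\ge g(c,w)-g(c,v)\ge0$.
\end{proof}

We say that $g$ \textit{generates} $J:\PP\to\overline O$ if, for all $c\in\PP$, $w\in O$ and $T>0$, equation \eqref{ode} has a solution $v_T$ on $[0,T]$ with $v_T(T)=w$, and $v_T(0)\to J(c)$ as $T\to\infty$.

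\begin{lem}
\label{clos}
Let $g$ be an aggregator and $K\subset O$ a compact interval. Let $v_k:[0,T]\to K$ solve \eqref{ode} for $c_k\in\PP_n$, and let $v_k\to v$ uniformly. Let $h:[0,T]\times K\to\R$ be bounded, measurable in the first variable and continuous in the second. If
$$
\liminf_{k\to\infty}\int_s^tg(c_k(r),w)dr\ge\int_s^th(r,w)dr
$$
for all $0\le s<t\le T$ and $w\in K$, then $-v'(t)\ge h(t,v(t))$ a.e. The same holds with $\limsup$ and both inequalities reversed.
\end{lem}

\begin{proof}
The $v_k$ have a common Lipschitz constant, so $v$ is Lipschitz. Divide $[s,t]$ into finitely many intervals $Q_i$ and put $w_i=\min\{\max K,\varepsilon+\max_{Q_i}v\}$ with $\varepsilon>0$. For large $k$ we have $v_k\le w_i$ on each $Q_i$, so $v_k(s)-v_k(t)\ge\sum_i\int_{Q_i}g(c_k(r),w_i)dr$. Hence $v(s)-v(t)\ge\sum_i\int_{Q_i}h(r,w_i)dr$. As $\varepsilon$ and the mesh tend to zero, the right side tends to $\int_s^th(r,v(r))dr$. The other case is symmetric.
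\end{proof}

\subsection{Relative Convexity}
A \textit{scale} is a strictly increasing continuous real function on an interval. A function $\psi$ is \textit{convex relative to} a scale $\beta$ if $\psi\circ\beta^{-1}$ is convex wherever it is defined. The proof of the next lemma follows the idea of \cite{de76}.

\begin{lem}
\label{sand}
Let $\mathcal U$ and $\mathcal D$ be families of scales on open subintervals of an open interval $O$. Suppose that every compact subinterval of $O$ lies in the domain of a member of each family, and that every $\alpha\in\mathcal U$ is convex relative to every $\beta\in\mathcal D$. Then there is a scale $\phi$ on $O$ such that $\alpha\circ\phi^{-1}$ is convex and $\beta\circ\phi^{-1}$ is concave for all $\alpha\in\mathcal U$ and $\beta\in\mathcal D$.
\end{lem}

\begin{proof}
Call a function $\mathcal D$-convex if it is convex relative to every $\beta\in\mathcal D$. Fix $K=[p,q]\subset O$ with $p<q$. Let $\phi_K$ be the pointwise supremum of the continuous nondecreasing $\mathcal D$-convex functions on $K$ with value $0$ at $p$ and $1$ at $q$. A normalized member of $\mathcal U$ is such a function, so $\phi_K>0$ on $(p,q]$. The supremum is $\mathcal D$-convex and lower semicontinuous. Choose $\beta\in\mathcal D$ defined on $K$. Then $\phi_K\circ\beta^{-1}$ is a finite, convex, lower semicontinuous function on a compact interval, so it is continuous. It is strictly increasing because it vanishes at the left endpoint and is positive elsewhere. Thus $\phi_K$ is a $\mathcal D$-convex scale.

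We claim that every $\mathcal D$-convex scale $\psi$ on a subinterval of $K$ is convex relative to $\phi_K$. Take $r<s$ in its domain and normalize $\psi$ by an increasing affine map so that $\psi=\phi_K$ at $r$ and $s$. Let $\chi=\max\{\phi_K,\psi\}$ on $[r,s]$ and $\chi=\phi_K$ on the rest of $K$. In the coordinate given by any $\beta\in\mathcal D$, the continuous function $\chi$ is convex on each of the pieces cut out by $r$ and $s$. Since $\chi\ge\phi_K$ with equality at $r$ and $s$, the inequalities $\chi'_-\le(\phi_K)'_-\le(\phi_K)'_+\le\chi'_+$ hold at each interior junction. Hence $\chi$ is $\mathcal D$-convex, and $\chi\le\phi_K$ by the definition of $\phi_K$. So $\psi\le\phi_K$ on $[r,s]$, which says that $\psi\circ\phi_K^{-1}$ lies below its chord. This proves the claim.

If $K\subset K'$, the claim shows that each of $\phi_K$ and $\phi_{K'}|_K$ is convex relative to the other, so they differ by an increasing affine map. After normalization, the functions $\phi_K$ therefore define one scale $\phi$ on $O$. It is $\mathcal D$-convex, and by the claim every $\alpha\in\mathcal U$ is convex relative to it.
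\end{proof}

\section{Existence of Aggregators}
\subsection{Assumptions}
Let $\precsim$ be an order on $\PP$.

\begin{assmp}[Continuity]
\label{A1}
Not all paths are indifferent. For every $y\in\PP$ and $n\in\N$, the sets $\{c\in\PP_n\mid c\precsim y\}$ and $\{c\in\PP_n\mid y\precsim c\}$ are closed in $\PP_n$.
\end{assmp}

\begin{assmp}[Stationarity]
\label{A2}
For all $c,y,y'\in\PP$ and $t>0$, we have $y\precsim y'$ if and only if $c*_ty\precsim c*_ty'$.
\end{assmp}

Assumption \ref{A2} says that the ranking of two paths survives their postponement behind a common initial segment. Assumption \ref{A1} makes both short periods and the remote future negligible; in the latter respect it differs from the continuity for the uniform metric used in \cite{ko60}. These two assumptions are in force in this subsection.

By Theorem \ref{debreu}, the order has a representation $J$ that is continuous on every $\PP_n$. Its range is a nondegenerate interval $I$, whose interior we denote by $O$. By Assumption \ref{A2}, the formula
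$$
S^c_t(J(y))=J(c*_ty)
$$
defines a strictly increasing \textit{transition map} $S^c_t:I\to I$ of \textit{duration} $t$. Strict monotonicity gives $S^c_t(O)\subset O$. Transition maps compose according to
\begin{equation}
\label{cocycle}
S^c_s\circ S^{c'}_t=S^{c*_sc'}_{s+t}.
\end{equation}

\begin{lem}
\label{trans}
\begin{enumerate}[\rm (i)]
\item The map $(t,c,v)\mapsto S^c_t(v)$ is continuous on $\Omega\times\PP_n\times O$.
\item $S^c_t(v)\to J(c)$ as $t\to\infty$ for every $v\in I$.
\item If $t>0$ and $S^c_t(p)=p$, then $S^c_t(v)>v$ for $v<p$ and $S^c_t(v)<v$ for $v>p$.
\item Let $c_k\in\PP_n$ and $\sum_kt_k<\infty$, and put $R_k=S^{c_k}_{t_k}\circ\dots\circ S^{c_1}_{t_1}$. Then $R_k$ converges pointwise on $O$ to a strictly increasing map.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The range $J(c*_t\PP)$ of the monotone map $S^c_t$ is an interval, so $S^c_t$ is continuous. For fixed $v$, continuity in $(t,c)$ follows from that of concatenation. Monotonicity in $v$ then gives joint continuity.

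(ii) We have $c*_ty\to c$ within one space $\PP_m$.

(iii) Write $S=S^c_t$ and let $\bar c$ be the periodic extension of $c|_{[0,t)}$. The iterates $S^k=S^{\bar c}_{kt}$ converge pointwise to $J(\bar c)$ by (ii), so $J(\bar c)=p$. If $v<p$ and $S(v)\le v$, then $S^k(v)\le v$ for all $k$, which is impossible. The case $v>p$ is symmetric.

(iv) Put $s_k=\sum_{j>k}t_j$ and $T=s_0$. Choose $c\in\PP_n$ with $c(s_k+r)=c_k(r)$ for $0\le r<t_k$ and $k\ge1$. By \eqref{cocycle}, $R_k=S^{\theta_{s_k}c}_{T-s_k}$, which converges to $S^c_T$ by (i).
\end{proof}

For $a\in C$ the maps $S^a_t$ form a semigroup fixing $J(a)$. If $v\in O$ and $v<J(a)$, then by Lemma \ref{trans} the orbit $t\mapsto S^a_t(v)$ is an increasing homeomorphism of $\Omega$ onto $[v,J(a))$. If $v>J(a)$, it is a decreasing homeomorphism onto $(J(a),v]$. Measuring time along the orbits gives a scale $\alpha_a$ on $\{v\in O\mid v<J(a)\}$ and a scale $\beta_a$ on $\{v\in O\mid v>J(a)\}$, unique up to additive constants, such that
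\begin{equation}
\label{clock}
\alpha_a(S^a_t(v))=\alpha_a(v)+t,\qquad \beta_a(S^a_t(v))=\beta_a(v)-t.
\end{equation}
We call them the \textit{clocks} of $a$.

If $v\in I$ and $J(a)\le v$ for all $a\in C_n$, then $S^c_t(v)\le v$ for every step path $c\in\PP_n$. By Lemma \ref{trans}(ii) and density, $J\le v$ on $\PP_n$. The same is true of lower bounds. Consequently,
\begin{equation}
\label{both}
\text{for every $v\in O$ there are $a,b\in C$ with $J(b)<v<J(a)$.}
\end{equation}

The next lemma is the source of all the regularity.

\begin{lem}
\label{key}
If $J(b)<J(a)$, then $H=\beta_b\circ\alpha_a^{-1}$ is concave and differentiable.
\end{lem}

\begin{proof}
Both semigroups preserve $(J(b),J(a))$. Use $\alpha_a$ as the coordinate on this interval, so that it becomes the domain of $H$. By \eqref{clock},
$$
S^a_s(r)=r+s,\qquad H(S^b_t(r))=H(r)-t.
$$
Fix $r$ and $s>0$, and let $t=H(r+s)-H(r)>0$. The transition map $S^b_t\circ S^a_s$ fixes $r$. By Lemma \ref{trans}(iii) it moves every $r'<r$ upward, that is,
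$$
H(r'+s)-H(r')>H(r+s)-H(r).
$$
Thus the continuous function $H$ is midpoint concave, and hence concave. Its one-sided derivatives are positive because it is strictly increasing.

Suppose that $H$ has a corner. Adding constants to the clocks, we may assume that $H(0)=0$ and $\kappa=H'_+(0)/H'_-(0)<1$. Take $s>0$ with $-s$ in the domain of $H$. The map $S^a_s$ carries $[-s,0]$ onto $[0,s]$, and $S^b_{H(s)}$ carries $[0,s]$ onto $[-s',0]$, where $H(-s')=-H(s)$. By concavity,
$$
H'_-(0)s'\le-H(-s')=H(s)\le H'_+(0)s.
$$
So a transition map of duration at most $(1+H'_+(0))s$ carries $[-s,0]$ onto $[-s',0]$ with $s'\le\kappa s$. Repeating the operation shrinks the interval to a point. The durations are summable and only the outcomes $a$ and $b$ are used, which contradicts Lemma \ref{trans}(iv).
\end{proof}

\subsection{A Representation Result}
The first main result is the following.

\begin{thm}
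\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there exist an open interval $O$, a representation $J$ that is continuous on every $\PP_n$ and satisfies $O\subset J(\PP)\subset\overline O$, and an aggregator $g:C\times O\to\R$ with the following properties.
\begin{enumerate}[\rm (i)]
\item For all $T>0$ and $c,y\in\PP$ with $J(y)\in O$, the function $v(t)=J(\theta_t(c*_Ty))$ is the unique solution of \eqref{ode} on $[0,T]$ with $v(T)=J(y)$.
\item $g$ generates $J$.
\item If $(\tilde O,\tilde J,\tilde g)$ is another such triple, then there is an increasing $C^1$ diffeomorphism $\phi:O\to\tilde O$ such that $\tilde J=\phi\circ J$ on $J^{-1}(O)$ and
\begin{equation}
\label{change}
\tilde g(a,\phi(v))=\phi'(v)g(a,v).
\end{equation}
\end{enumerate}
\end{thm}

\noindent
Only best and worst paths, if there are any, have values outside $O$. These values may be infinite.

\begin{proof}
\textit{Step 1: the scale.} By \eqref{both} and Lemma \ref{key}, Lemma \ref{sand} applies to the families $\{\alpha_a\}$ and $\{\beta_a\}$. Extend the resulting scale $\phi$ to $I$ by continuity, with values in $[-\infty,+\infty]$, and replace $J$ by $\phi\circ J$. The results of Section 3.1 are invariant under this homeomorphism, and we keep their notation. Now every $\alpha_a$ is convex and every $\beta_a$ is concave. Their one-sided derivatives are finite and positive.

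Let $J(b)<v<J(a)$. The differentiability of $\beta_b\circ\alpha_a^{-1}$ gives
$$
\frac{(\beta_b)'_-(v)}{(\alpha_a)'_-(v)}=\frac{(\beta_b)'_+(v)}{(\alpha_a)'_+(v)}.
$$
Since $(\beta_b)'_-\ge(\beta_b)'_+$ and $(\alpha_a)'_-\le(\alpha_a)'_+$, both clocks are differentiable at $v$. By \eqref{both}, this covers every point of the domain of every clock. All clocks are therefore $C^1$.

\textit{Step 2: constant paths.} Define
$$
g(a,v)=\begin{cases}1/\alpha_a'(v)&\text{if }v<J(a),\\ 0&\text{if }v=J(a),\\ -1/\beta_a'(v)&\text{if }v>J(a).\end{cases}
$$
Then $g(a,\cdot)$ is nonincreasing, and it is continuous away from $J(a)$. If $J(a)\in O$, both clocks are unbounded near $J(a)$, so their monotone derivatives tend to $+\infty$ there. Hence $g(a,\cdot)$ is continuous on $O$. By \eqref{clock},
\begin{equation}
\label{flow}
\frac{d}{dt}S^a_t(v)=g(a,S^a_t(v)).
\end{equation}

\textit{Step 3: $g$ is an aggregator.} Suppose that $a_k\in C_n$ and $g(a_k,v)\to+\infty$. Choose $y$ with $w=J(y)\in O$ and $w<v$. By \eqref{flow} and monotonicity, for large $k$ there is $t_k\le(v-w)/g(a_k,v)$ with $J(a_k*_{t_k}y)=v$. But $t_k\to0$, so $a_k*_{t_k}y\to y$ within one space $\PP_m$, a contradiction. The case $g(a_k,v)\to-\infty$ is symmetric. By monotonicity, $g$ is bounded on $C_n\times K$ for every compact $K\subset O$.

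Next let $a_k\to a$ in $C_n$, and let $w<v$ in $O$. For small $t>0$ we have $S^a_t(w)<v$, and hence $S^{a_k}_t(w)<v$ for large $k$. Orbits are monotone, so $S^{a_k}_s(w)<v$ for all $s\le t$. Then \eqref{flow} gives $t\,g(a_k,v)\le S^{a_k}_t(w)-w$, and therefore
$$
\limsup_{k\to\infty}g(a_k,v)\le\frac{S^a_t(w)-w}{t}.
$$
Letting $t\downarrow0$ and then $w\uparrow v$ yields $\limsup_kg(a_k,v)\le g(a,v)$. Starting from $w>v$ yields $\liminf_kg(a_k,v)\ge g(a,v)$. Thus $g$ is separately continuous on $C_n\times O$. Being monotone in $v$, it is jointly continuous there.

\textit{Step 4: measurable paths.} With $w=J(y)$, the function in (i) is $v(t)=S^{\theta_tc}_{T-t}(w)$. If $c$ is a step path, then \eqref{cocycle} and \eqref{flow} give
\begin{equation}
\label{integral}
v(t)=w+\int_t^Tg(c(s),v(s))ds.
\end{equation}
For general $c\in\PP_n$, take step paths $c_k\in\PP_n$ with $c_k\to c$ a.e. By Lemma \ref{trans}(i), the corresponding functions $v_k$ converge uniformly on $[0,T]$ to the continuous function $v:[0,T]\to O$. Step 3 and bounded convergence give \eqref{integral} for $c$. Uniqueness follows from Lemma \ref{comp}. This proves (i), and Lemma \ref{trans}(ii) then gives (ii).

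\textit{Step 5: uniqueness of the scale.} Both $O$ and $\tilde O$ consist of the values of the paths that are neither best nor worst. So $\tilde J=\phi\circ J$ on these paths for an increasing bijection $\phi:O\to\tilde O$. Given $v\in O$, choose $w\in O$ and $a\in C$ with $w<v<J(a)$. The orbit $S^a_t(w)$ passes through $v$ and is $C^1$ with positive derivative. By (i) for $\tilde g$, the function $t\mapsto\phi(S^a_t(w))$ is also $C^1$. Hence $\phi$ is $C^1$ near $v$. Differentiating $\phi(S^a_t(v))$ at $t=0$ gives \eqref{change} for every $a\in C$. If $\phi'(v)=0$, then $\tilde g(\cdot,\phi(v))=0$, and (i) for $\tilde g$ shows that every $S^a_t$ fixes $v$. This contradicts \eqref{both}.
\end{proof}

\subsection{Characterization of Aggregators}
We next identify the aggregators that arise in Theorem \ref{main}. To exclude boundary effects we add a nonsatiation hypothesis.

\begin{assmp}
\label{A3}
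There is no best path and no worst path. For every $n$ there are $y,y'\in\PP$ with $y\precsim c\precsim y'$ for all $c\in\PP_n$.
\end{assmp}

\noindent
Under Assumptions \ref{A1} and \ref{A2}, the second condition is automatic when the sets $C_n$ are compact, by the argument preceding \eqref{both}.

Consider the following conditions on an aggregator. The first three are required for every $n$.
\begin{enumerate}[({G}1)]
\item There are $p_n<q_n$ in $O$ with $g(a,p_n)\ge0\ge g(a,q_n)$ for all $a\in C_n$.
\item For all $r<s$ in $O$, we have $(0,0)\notin\overline{\mathrm{co}}\,\{(g(a,r),g(a,s))\mid a\in C_n\}$.
\item Whenever $k_0\in\N$, $a_k\in C_n$, and the intervals $[r_k,r_k+2^{-k}]$, $k\ge k_0$, lie in one compact subset of $O$, we have (with $1/0=\infty$)
\begin{equation}
\label{osg}
\sum_{k\ge k_0}\left(|r_{k+1}-r_k|+\frac{2^{-k}}{g(a_k,r_k)-g(a_k,r_k+2^{-k})}\right)=\infty.
\end{equation}
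\item For every $v\in O$, the function $g(\cdot,v)$ takes both positive and negative values on $C$.
\end{enumerate}

\begin{rem}
Condition (G2) expresses discounting. It holds if $\inf_{a\in C_n}(g(a,r)-g(a,s))>0$ for $r<s$. Condition (G3) is Osgood's uniqueness condition, tested only along sequences of finite length. It holds if, for each compact $K\subset O$, the functions $g(a,\cdot)|_K$ with $a\in C_n$ have a common nondecreasing modulus of continuity $\omega$ with $\int_{0+}dh/\omega(h)=\infty$.
\end{rem}

The second main result is the following.

\begin{thm}
\label{class}
\begin{enumerate}[\rm (i)]
\item An aggregator satisfying {\rm (G1)--(G3)} generates a functional $J:\PP\to O$ that is continuous on every $\PP_n$ and represents a stationary order. For $c\in\PP_n$, the function $t\mapsto J(\theta_tc)$ solves \eqref{ode} on $\Omega$ and takes values in $[p_n,q_n]$.
\item An order satisfies Assumptions \ref{A1}--\ref{A3} if and only if it is represented by a functional generated by an aggregator satisfying {\rm (G1)--(G4)}. In that case the aggregator of Theorem \ref{main} satisfies these conditions.
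\end{enumerate}
\end{thm}

Before the proof we record some consequences of (G1). Let $K\subset O$ be a compact interval containing $[p_n,q_n]$. For $c\in\PP_n$ and $w\in K$, equation \eqref{ode} has a solution $v:[0,T]\to K$ with $v(T)=w$. To see this, extend $g|_{C_n\times K}$ to be constant in $v$ on each side of $K$, apply Carath\'eodory's existence theorem, and compare with the endpoints of $K$ by Lemma \ref{comp}. We write $S^c_T(w)=v(0)$, which agrees with the earlier notation in the setting of Theorem \ref{main}. The Arzel\`a--Ascoli theorem and Lemmas \ref{comp} and \ref{clos} show that $S^c_T(w)$ is continuous in $c\in\PP_n$.

A \textit{mixture} over $C_n$ is a finite convex combination $h=\sum_i\lambda_ig(a_i,\cdot)$ with $a_i\in C_n$. Let $\Phi^h_t$, $t\ge0$, be the semiflow of $\dot v=h(v)$, which exists for the same reasons. Let $c_k$ have period $1/k$ and equal $a_i$ on a subinterval of length $\lambda_i/k$ of each period. The same compactness argument gives the classical chattering property
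\begin{equation}
\label{chat}
\lim_{k\to\infty}S^{c_k}_T(w)=\Phi^h_T(w)\quad\text{for all $T>0$ and $w\in O$}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{class}]
(i) Fix $n$ and $K=[p,q]\subset O$ containing $[p_n,q_n]$. We first show that
\begin{equation}
\label{fade}
\lim_{T\to\infty}\sup_{c\in\PP_n}\bigl(S^c_T(q)-S^c_T(p)\bigr)=0.
\end{equation}
Let $v\le w$ be the solutions on $[0,T]$ with terminal values $p$ and $q$, and suppose that $w(0)-v(0)\ge2\varepsilon>0$. By Lemma \ref{comp}, $w-v\ge2\varepsilon$ on $[0,T]$. Put $r_j=p+j\varepsilon$ and $Q_j=\{t\in[0,T]\mid r_j\le v(t)<r_{j+1}\}$. On $Q_j$ we have $v\le r_{j+1}<r_{j+2}\le w$. In particular, the sets $Q_j$ with $j\ge0$ and $r_{j+2}\le q$ cover $[0,T]$. A change of variables gives
$$
\left|\int_{Q_j}g(c,v)dt\right|=\left|\int_{v(0)}^{v(T)}1_{[r_j,r_{j+1})}(r)dr\right|\le\varepsilon.
$$
Also $g(c,v)-g(c,w)=(w-v)'$ is nonnegative, and its integral over $[0,T]$ is at most $q-p$. By monotonicity, the integrals of $g(c,r_{j+1})$ and $g(c,r_{j+2})$ over $Q_j$ both lie in $[-\varepsilon-(q-p),\varepsilon]$. If $Q_j$ has positive measure, the mean of this pair over $Q_j$ belongs to the closed convex hull in (G2), which is at positive distance from the origin. So the measure of $Q_j$ has a bound independent of $c$ and $T$. Summing over $j$ bounds $T$ and proves \eqref{fade}.

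The intervals $S^c_T(K)$ decrease with $T$. By \eqref{fade} they shrink to a point $J(c)$, uniformly in $c\in\PP_n$. As $K$ was arbitrary, $g$ generates $J$, and $J$ is continuous on $\PP_n$ with values in $[p_n,q_n]$. Passing to the limit in $S^{c*_ty}_{t+T}=S^c_t\circ S^y_T$ gives
$$
J(c*_ty)=S^c_t(J(y)).
$$
It follows that $t\mapsto J(\theta_tc)$ solves \eqref{ode}. Stationarity will follow once $S^c_T$ is shown to be injective.

Suppose that $v$ and $w$ are solutions for $c\in\PP_n$ with $v(T)<w(T)$ and $v(0)=w(0)$. The difference $w-v$ is nondecreasing. For all large $k$ choose $t_k$ with $(w-v)(t_k)=2^{-k}$, so that $t_{k+1}<t_k$. There is $s_k\in[t_{k+1},t_k]$ such that $a_k=c(s_k)\in C_n$ and
$$
g(a_k,v(s_k))-g(a_k,w(s_k))\ge\frac{2^{-k-1}}{t_k-t_{k+1}}.
$$
Put $r_k=v(s_k)$. Since $w(s_k)\le r_k+2^{-k}$, the fraction in \eqref{osg} is at most $2(t_k-t_{k+1})$. Since $v$ is Lipschitz, $\sum_k|r_{k+1}-r_k|<\infty$. This contradicts (G3).

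(ii) Suppose that (G1)--(G4) hold. By (i), $g(a,J(a))=0$ for every $a\in C$. So (G4) provides constant paths with values on both sides of any $v\in O$. Together with (i), this gives Assumptions \ref{A1}--\ref{A3}.

Conversely, let these assumptions hold, and take $(O,J,g)$ from Theorem \ref{main}. The sign of $g(a,v)$ is that of $J(a)-v$. Hence Assumption \ref{A3} gives (G1), and \eqref{both} gives (G4). In particular, \eqref{chat} is available.

Suppose that (G2) fails for some $n$ and $r<s$. By monotonicity, there are mixtures over $C_n$ that are arbitrarily small uniformly on $[r,s]$. Choose points
$$
r<\dots<v_2<v_1<v_0<w_0<w_1<w_2<\dots<s.
$$
By \eqref{chat}, for every $k\ge1$ there is $c_k\in\PP_n$ with $S^{c_k}_1(v_k)<v_{k-1}$ and $S^{c_k}_1(w_k)>w_{k-1}$. Let $c(k-1+t)=c_k(t)$ for $0\le t<1$. Then $S^c_k=S^{c_1}_1\circ\dots\circ S^{c_k}_1$, so $S^c_k(r)<v_0<w_0<S^c_k(s)$ for every $k$. This contradicts Lemma \ref{trans}(ii).

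Finally, suppose that the sum in \eqref{osg} is finite. Then $r_k$ converges to some $r\in O$. Let $K\subset O$ be a compact interval with $r$ in its interior. Choose $a,b\in C$ with $J(b)<\min K$ and $J(a)>\max K$, and enlarge $n$ so that $a,b\in C_n$. There are $m,M>0$ with $g(a,\cdot)\ge m$ and $g(b,\cdot)\le-m$ on $K$, and $|g|\le M$ on $C_n\times K$. Write
$$
r_k'=r_k+2^{-k},\quad\Delta_k=g(a_k,r_k)-g(a_k,r_k')>0,\quad N_k=[r_k-2^{-k},r_k'+2^{-k}],
$$
and discard finitely many indices so that every $N_k$ lies in $K$.

Mix $g(a_k,\cdot)$ with $g(a,\cdot)$ or $g(b,\cdot)$ to obtain a mixture $h_k$ with $h_k(r_k)+h_k(r_k')=0$. The weight of $a_k$ in it is at least $\kappa=m/(m+M)$, so $h_k(r_k)-h_k(r_k')\ge\kappa\Delta_k$. By monotonicity,
\begin{equation}
\label{push}
h_k(v)\ge\kappa\Delta_k/2\ \text{ for }v\le r_k,\qquad h_k(v)\le-\kappa\Delta_k/2\ \text{ for }v\ge r_k'.
\end{equation}
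One of the maps $S^a_t$ and $S^b_t$ carries $r_{k-1}$ to $r_k$ for some $t\le|r_k-r_{k-1}|/m$. It is nonexpansive, so the image of $N_{k-1}$ lies within distance $4\cdot2^{-k}$ of $r_k$. By \eqref{push}, the semiflow $\Phi^{h_k}$ carries this image into $[r_k,r_k']$ in time $8\cdot2^{-k}/(\kappa\Delta_k)$. Applying \eqref{chat} to the two endpoints of the image, we obtain a path in $\PP_n$ and a transition map of duration at most
$$
\frac{|r_k-r_{k-1}|}{m}+\frac{8\cdot2^{-k}}{\kappa\Delta_k}
$$
that carries $N_{k-1}$ into $N_k$. These durations are summable, and the intervals $N_k$ shrink to $r$. This contradicts Lemma \ref{trans}(iv) and proves (G3).
\end{proof}

\subsection{Two Examples}
The first example shows that continuity of $g$ in $v$ cannot be improved to absolute continuity. The customary Lipschitz hypothesis is thus a restriction on the order itself.

\begin{exmp}
\label{sing}
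Let $m$ be the distribution function of a random number in $[0,1]$ with independent binary digits, where the $j$th digit equals $1$ with probability $3/4$ if $j\in\{2,4,8,\dots\}$ and with probability $1/2$ otherwise. Extend $m$ to $\R$ by $m(v+1)=m(v)+1$. Then $m$ is continuous and strictly increasing, and it is singular by the strong law of large numbers. A dyadic interval of length $2^{-k}$, $k\ge1$, has mass at most $(3/2)^{\log_2k}2^{-k}\le k2^{-k}$. Hence $m(r+2^{-k})-m(r)\le2k2^{-k}$ for every $r$.

Take $C=O=\R$, $C_n=[-n,n]$ and $g(a,v)=a-m(v)$. Conditions (G1)--(G4) hold, so $g$ generates an order satisfying Assumptions \ref{A1}--\ref{A3}. Suppose that in another scale $\phi\circ J$ the continuation values solve \eqref{ode} with a continuous function $\tilde g$, monotone or not. As in Step 5 of the proof of Theorem \ref{main}, $\phi$ is $C^1$ and \eqref{change} holds. On an interval where $\phi'>0$,
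$$
m(v)=\frac{\tilde g(0,\phi(v))}{\tilde g(0,\phi(v))-\tilde g(1,\phi(v))}.
$$
So $\tilde g(0,\cdot)$ and $\tilde g(1,\cdot)$ cannot both be locally absolutely continuous.
\end{exmp}

The second example shows that the conclusion of Theorem \ref{main}, although local in time, depends on continuity in the distant future. We construct a lower semicontinuous functional $J$ that represents a stationary order, such that $(T,c)\mapsto J(c*_Ty)$ is continuous for every $y$, but which obeys no equation \eqref{ode} in any scale, even with a discontinuous $g$.

\begin{exmp}
Let $C=C_n=[0,4]$. Put $r_1=1$ and choose $r_{j+1}>0$ so small that
\begin{equation}
\label{gap}
\log\frac{r_j}{2r_{j+1}}\ge j\left(1+\frac4{r_j}\right).
\end{equation}
Let $\sigma$ be the odd function, continuous off the origin, that vanishes on $[1,\infty)$, equals $(-1)^j$ on $[r_{j+1},r_j/2]$, and is affine on $[r_j/2,r_j]$. Put $\Sigma(s)=\{\sigma(s)\}$ for $s\ne0$ and $\Sigma(0)=[-1,1]$. If $s'-s\ge2r_{j+1}$, $p\in\Sigma(s)$ and $p'\in\Sigma(s')$, then
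\begin{equation}
\label{onesided}
(-1)^j(p-p')\le4(s'-s)/r_j.
\end{equation}
Indeed, by oddness we may assume $s'\ge r_{j+1}$. On $[r_{j+1},\infty)$ the function $\sigma$ has Lipschitz constant $4/r_j$, which settles the case $s\ge r_{j+1}$. Otherwise use $(-1)^jp\le1=(-1)^j\sigma(r_{j+1})$ and the same Lipschitz bound.

Consider the differential inclusion
\begin{equation}
\label{incl}
-v'(t)\in c(t)-v(t)+\Sigma(c(t)-v(t)-2).
\end{equation}
The right side is measurable in $t$ and upper semicontinuous in $v$, with compact convex values and linear growth. So a global solution passes through every point; see \cite[\S5]{dei92}. By \eqref{onesided}, the difference $e$ of two solutions satisfies $(-1)^{j+1}e'\le(1+4/r_j)e$ a.e.\ on $\{e\ge2r_{j+1}\}$. By \eqref{gap}, it needs time at least $j$ to fall from $r_j$ to $2r_{j+1}$ if $j$ is even, and to rise from $2r_{j+1}$ to $r_j$ if $j$ is odd. Distinct solutions therefore never meet.

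Let $S^c_T(w)$ be the value at $0$ of the solution with $v(T)=w$. It is strictly increasing in $w$. It is continuous in $(T,c,w)$, by uniqueness and because uniform limits of solutions solve the limit inclusion by Mazur's lemma. Every element of $s+\Sigma(s-2)$ has the sign of $s$, so $S^c_T$ preserves $[0,4]$. Hence $S^c_T(0)$ is nondecreasing in $T$ and has a limit $J(c)$. The functional $J$ is lower semicontinuous and satisfies $J(c*_Ty)=S^c_T(J(y))$. This gives stationarity and the stated continuity. Also $J(1)=1$.

For $\lambda\in\{1,2\}$, let $c_\lambda(t)=4-\lambda t$ for $t<1/\lambda$ and $c_\lambda(t)=1$ afterwards. The function $2-\lambda t$ solves \eqref{incl} on $[0,1/\lambda]$ and ends at $1$, so it equals $J(\theta_tc_\lambda)$ there. Suppose that, for some strictly increasing $\phi$ and some function $g$, both functions $\phi(J(\theta_tc_\lambda))$ were absolutely continuous solutions of \eqref{ode}. Then $\phi$ would be absolutely continuous on $[1,2]$, with
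$$
\lambda\phi'(s)=g(s+2,\phi(s))\quad\text{a.e.\ $s\in[1,2]$, for $\lambda=1,2$}.
$$
This forces $\phi'=0$ a.e.\ on $[1,2]$, a contradiction.
\end{exmp}

\section{Existence of Optimal Arcs}
\subsection{Lower Semicontinuity}
Throughout this section, $J$ is generated by an aggregator $g$ satisfying (G1)--(G3). By Theorem \ref{class}, this covers every order satisfying Assumptions \ref{A1}--\ref{A3}. The next lemma reduces lower semicontinuity of $J$ to that of additive functionals with a finite horizon.

\begin{lem}
\label{lsc}
Let $c_k,c\in\PP_n$. If
\begin{equation}
\label{add}
\liminf_{k\to\infty}\int_s^tg(c_k(r),w)dr\ge\int_s^tg(c(r),w)dr
\end{equation}
for all $0\le s<t$ and $w\in[p_n,q_n]$, then $\liminf_kJ(c_k)\ge J(c)$.
\end{lem}

\begin{proof}
The functions $v_k(t)=J(\theta_tc_k)$ take values in $[p_n,q_n]$ and have a common Lipschitz constant. Pass to a subsequence along which $J(c_k)$ tends to its lower limit and $v_k\to v$ locally uniformly. Lemma \ref{clos} gives $-v'\ge g(c,v)$ a.e. Since $v(T)\ge p_n$, Lemma \ref{comp} gives $v(0)\ge S^c_T(p_n)$ for every $T$. The right side tends to $J(c)$.
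\end{proof}

\begin{prop}
Let every $C_n$ be a closed, bounded, convex subset of a separable Banach space $Z$, and let $g$ also satisfy {\rm (G4)}. The following are equivalent.
\begin{enumerate}[\rm (i)]
\item For every $n$, we have $\liminf_kJ(c_k)\ge J(c)$ whenever $c_k,c\in\PP_n$ and $c_k\to c$ weakly in $L^1([0,T],Z)$ for all $T>0$.
\item $g(\cdot,v)$ is convex on $C$ for every $v\in O$.
\end{enumerate}
\end{prop}

\begin{proof}
Under (ii), the integral in \eqref{add} is a convex, norm continuous function on the closed convex set of $C_n$-valued elements of $L^1([s,t],Z)$. It is thus weakly lower semicontinuous, and Lemma \ref{lsc} gives (i).

Assume (i). Let $a=\lambda a_1+(1-\lambda)a_2$ and $h=\lambda g(a_1,\cdot)+(1-\lambda)g(a_2,\cdot)$, where $a_1,a_2\in C$ and $0<\lambda<1$. By (G4) the range of $J$ is $O$, so for $v\in O$ we can choose $y$ with $J(y)=v$. For the periodic paths $c_k$ in \eqref{chat}, we have $c_k*_Ty\to a*_Ty$ weakly on bounded intervals. Hence $S^a_T(v)\le\Phi^h_T(v)$. Differentiating at $T=0$ gives $g(a,v)\le h(v)$.
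\end{proof}

\subsection{An Existence Result}
Let $E$ be a separable Banach space, and let $C\subset E\times E$ carry the norm metric. Denote by $W^{1,1}_{\mathrm{loc}}(\Omega,E)$ the space of primitives of locally Bochner integrable functions. Given $\xi_0\in X\subset E$ and a multifunction $\Gamma:\Omega\times X\twoheadrightarrow E$, the set of \textit{admissible arcs} is
$$
\A=\{x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)\mid x(\Omega)\subset X,\ x(0)=\xi_0,\ x'(t)\in\Gamma(t,x(t))\text{ a.e.}\}.
$$
An \textit{optimal arc} is a solution of
\begin{equation}
\label{P}
\min_{x\in\A}J\bigl((x,x')\bigr). \tag{P}
\end{equation}

\begin{assmp}
\label{B1}
\begin{enumerate}[\rm (i)]
\item $X$ is weakly compact and $\A$ is nonempty.
\item For every $t$, the set $\Gamma(t,X)$ is relatively weakly compact and is bounded in norm by $\gamma(t)$, where $\gamma\in L^1_{\mathrm{loc}}(\Omega)$.
\item There is $n$ such that the graph of $\Gamma(t,\cdot)$ lies in $C_n$ for every $t$.
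\end{enumerate}
\end{assmp}

Fix this $n$. The weak topology of $X$ is metrizable; let $B^\delta_w(y)$ denote the balls of a compatible metric. For $v\in O$ define
$$
\tilde\Gamma_v(t,y)=\{(\ell,z)\in\R\times E\mid z\in\Gamma(t,y),\ \ell\ge g((y,z),v)\}.
$$

\begin{assmp}[Cesari property]
\label{B2}
For all $v\in[p_n,q_n]$ and $(t,y)\in\Omega\times X$,
$$
\bigcap_{\delta>0}\overline{\mathrm{co}}\,\tilde\Gamma_v(t,B^\delta_w(y))=\tilde\Gamma_v(t,y).
$$
\end{assmp}

By \eqref{change}, a change of scale multiplies $g(\cdot,v)$ by a positive constant. The Cesari property at a given indifference class therefore depends only on the order and on $\Gamma$.

\begin{thm}[Diestel, Ruess and Schachermayer \cite{drs93}]
\label{drs}
Let $\mathcal K\subset L^1([0,T],E)$ be bounded and uniformly integrable. If there are relatively weakly compact sets $G(t)\subset E$ such that each $u\in\mathcal K$ satisfies $u(t)\in G(t)$ a.e., then $\mathcal K$ is relatively weakly compact.
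\end{thm}

\begin{thm}
\label{exist}
Let $E$ be a separable Banach space, and let $J$ be generated by an aggregator satisfying {\rm (G1)--(G3)}. Under Assumptions \ref{B1} and \ref{B2}, problem \eqref{P} has an optimal arc.
\end{thm}

\begin{proof}
Let $\{x_k\}\subset\A$ be a minimizing sequence and put $c_k=(x_k,x_k')\in\PP_n$. By Theorem \ref{drs}, the Eberlein--\v Smulian theorem and diagonalization, we may assume that there is $u\in L^1_{\mathrm{loc}}(\Omega,E)$ with $x_k'\to u$ weakly in $L^1([0,T],E)$ for every $T$. Put $x(t)=\xi_0+\int_0^tu(s)ds$ and $c=(x,x')$. Then $x_k(t)\to x(t)$ weakly for every $t$, so $x(t)\in X$.

Fix $s<t$ and $v\in[p_n,q_n]$. The functions $\varphi_k=g(c_k(\cdot),v)$ are uniformly bounded. Choose a subsequence along which $\int_s^t\varphi_k$ tends to its lower limit and $\varphi_k\to\varphi$ weakly in $L^1([s,t])$. By Mazur's lemma, convex combinations of ever later terms $(\varphi_k,x_k')$ converge to $(\varphi,x')$ in the norm of $\R\times E$ a.e.\ on $[s,t]$. For a.e.\ $r$ and every $\delta>0$, we have $(\varphi_k(r),x_k'(r))\in\tilde\Gamma_v(r,B^\delta_w(x(r)))$ for all large $k$. Assumption \ref{B2} now yields
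$$
x'(r)\in\Gamma(r,x(r))\quad\text{and}\quad\varphi(r)\ge g(c(r),v)\quad\text{a.e.\ $r\in[s,t]$}.
$$
Since $s$, $t$ and $v$ were arbitrary, $x\in\A$, $c\in\PP_n$, and \eqref{add} holds. By Lemma \ref{lsc}, $x$ is optimal.
\end{proof}

\begin{rem}
Theorem \ref{exist} applies to \eqref{uz} when $L$ and $f$ are continuous and bounded on each $C_n$ and $\inf_{C_n}f>0$. No sign condition is placed on $L$, so the monotonicity hypothesis of \cite[Assumption 3.2(ii)]{sa17} is not needed, and the Cesari property is imposed only on the combinations $L-vf$. The theorem also applies to aggregators as irregular as that of Example \ref{sing}. It does not contain the result of \cite{sa17}, which allows nonstationary and discontinuous integrands.
\end{rem}

\begin{thebibliography}{99}
\bibitem{ba93} E. J. Balder, Existence of optimal solutions for control and variational problems with recursive objectives, \textit{J. Math. Anal. Appl.} \textbf{178} (1993), 418--437.
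\bibitem{bbs89} R. A. Becker, J. H. Boyd III and B. Y. Sung, Recursive utility and optimal capital accumulation. I. Existence, \textit{J. Econom. Theory} \textbf{47} (1989), 76--100.
\bibitem{de54} G. Debreu, Representation of a preference ordering by a numerical function, in: \textit{Decision Processes}, Wiley, New York, 1954, 159--165.
\bibitem{de76} G. Debreu, Least concave utility functions, \textit{J. Math. Econom.} \textbf{3} (1976), 121--129.
\bibitem{dei92} K. Deimling, \textit{Multivalued Differential Equations}, de Gruyter, Berlin, 1992.
\bibitem{drs93} J. Diestel, W. M. Ruess and W. Schachermayer, Weak compactness in $L^1(\mu,X)$, \textit{Proc. Amer. Math. Soc.} \textbf{118} (1993), 447--453.
\bibitem{de92} D. Duffie and L. G. Epstein, Stochastic differential utility, \textit{Econometrica} \textbf{60} (1992), 353--394.
\bibitem{ep87} L. G. Epstein, The global stability of efficient intertemporal allocations, \textit{Econometrica} \textbf{55} (1987), 329--355.
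\bibitem{eh83} L. G. Epstein and J. A. Hynes, The rate of time preference and dynamic economic analysis, \textit{J. Polit. Econ.} \textbf{91} (1983), 611--635.
\bibitem{ge96} P.-Y. Geoffard, Discounting and optimizing: Capital accumulation problems as variational minmax problems, \textit{J. Econom. Theory} \textbf{69} (1996), 53--70.
\bibitem{ha16} K. Hara, Characterization of stationary preferences in a continuous time framework, \textit{J. Math. Econom.} \textbf{63} (2016), 34--43.
\bibitem{ho12} C. M. Harvey and L. P. {\O}sterdal, Discounting models for outcomes over continuous time, \textit{J. Math. Econom.} \textbf{48} (2012), 284--294.
\bibitem{ko60} T. C. Koopmans, Stationary ordinal utility and impatience, \textit{Econometrica} \textbf{28} (1960), 287--309.
\bibitem{kdw64} T. C. Koopmans, P. A. Diamond and R. E. Williamson, Stationary utility and time perspective, \textit{Econometrica} \textbf{32} (1964), 82--100.
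\bibitem{lry22} H. Li, F. Riedel and S. Yang, Optimal consumption for recursive preferences with local substitution -- the case of certainty, arXiv:2211.07801.
\bibitem{sa13} N. Sagara, Representation of preference orderings with an infinite horizon: Time-additive separable utility in continuous time, \textit{J. Int. Econ. Stud.} \textbf{27} (2013), 3--22.
\bibitem{sa17} N. Sagara, Recursive variational problems in nonreflexive Banach spaces with an infinite horizon: An existence result, arXiv:1703.01466.
\bibitem{uz68} H. Uzawa, Time preference, the consumption function, and optimum asset holdings, in: \textit{Value, Capital, and Growth: Papers in Honour of Sir John Hicks}, Edinburgh University Press, 1968, 485--504.
\end{thebibliography}
\end{document}
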